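# Minimum-Volume Simplex Estimation from Lipschitz Abundance Fields with Sharp Identification Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly the mixing weights of $K+1$ prototypes can vary over a $d$-dimensional scene if the minimum-volume principle is still to recover the prototypes. We determine the exponent of $K$ in the smallest admissible Lipschitz constant, for every $d$ and every $\ell_p$ norm on the weights. For $p>2d/(d+2)$ the bounds match up to constants. In the componentwise model of Li, Guo and Zeng the threshold is $K^{1/d-1}$, a factor $K$ below what pure pixels require. On a line, total variation of order $\sqrt K$ is necessary, and an explicit scene attains it. Below the threshold, every scene fits in a simplex exponentially smaller than the true one. Above it, we construct scenes in which excess log-volume controls the total-variation error with an absolute constant. Over the class of scenes that share their scattering property, the minimax rate from $N$ pixels at a fixed noise level is $(\log N/N)^{1/(d+2)}$.

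## 1. Introduction

Let $\mathcal S_T\subset\mathbb R^K$ be an unknown simplex with vertex matrix $M_T$. In *unmixing* one observes points $X_j=M_Ta_j$, whose abundance vectors $a_j$ lie in the probability simplex $\Delta_K$. The minimum-volume principle estimates $\mathcal S_T$ by the smallest simplex that contains these points. For independent uniform abundances this is maximum likelihood, and its sample complexity was bounded by Najafi et al. [2].

In an image, neighboring abundances are similar. Li, Guo and Zeng [1] model them as $a_j=g(c_j)$, where $c_j\in[0,1]^d$ is the pixel position and $g$ is componentwise $L$-Lipschitz. They show that their coordinate network approximates $g$, with a bound that improves as $L$ decreases. Their identification of $\mathcal S_T$, however, rests on uniform sampling. That argument does not carry over to the spatial model, because for $d<K$ the range of a Lipschitz field has measure zero.

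One question is therefore left unasked: **how small can $L$ be before minimum volume fails for every scene?** A scene that touches all facets needs $L\gtrsim1/K$. A scene that visits all vertices (*pure pixels*) succeeds, but needs $L\gtrsim K^{1/d}$. We locate the threshold between these bounds. The paper makes three contributions.

1. **The threshold in every norm.** Measuring changes of abundance in $\ell_p$, we find three regimes, separated at $p=2$ and $p=2d/(d+2)$ (Theorem 3.1). For $d=1,2$, the cases used in [1], the result is sharp up to constants except at $(d,p)=(2,1)$, where a factor $\log K$ remains.

2. **Collapse below the threshold.** Every sufficiently slow scene lies in a simplex whose volume is at most $2^{-K}$ times that of $\mathcal S_T$ (Theorem 3.2). More pixels and different penalty weights do not help.

3. **Stable recovery above it.** We construct identifying scenes of the optimal exponent, deterministically when $p\le2$ (Theorem 3.3). They obey a dimension-free gap inequality (Proposition 3.1), which leads to the minimax rate at a fixed noise level (Theorem 3.4).

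**Related work.** Identification without pure pixels follows from the purity condition of Lin et al. [4] or the sufficiently scattered condition [5, 6]. Random sparse abundances were observed in [5] to favor the latter, and robustness under a strengthened form of it is proved in [7]. These conditions concern the set of abundance vectors and leave their spatial arrangement free. Penalties on $\ell_1$ differences of neighboring abundances are common [8], but we know of no earlier identification threshold in terms of spatial regularity.

The closest geometric result is due to Nazarov and appears in [9]. It states that the shortest closed curve whose convex hull contains the unit ball of $\mathbb R^K$ has length of order $K^{3/2}$. Hence a sufficiently scattered curve has Euclidean length $\gtrsim\sqrt K$. Lemma S1 extends that Gaussian argument to $d$ parameters, by chaining as in [15], and we use it to exclude identification itself, which is weaker than scattering. Our constructions face two further demands: the scene must stay inside the simplex, and it must be short in norms as strong as $\ell_1$.

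**Organization.** Section 2 gives the definitions, Section 3 the results, and Section 4 the remaining questions. Proofs are in the supplement, where lemmas have the prefix S.

## 2. Preliminaries

Write $n=K+1$, $\Omega=[0,1]^d$ and $V_T=\operatorname{Vol}(\mathcal S_T)$. For $B\subseteq\{0,\dots,K\}$, let $u_B$ be the uniform probability vector on $B$, and let $u$ be the centroid of $\Delta_K$. For $w\in\mathbb R^n$, let $w_B$ be its restriction to $B$, let $w(B)=\sum_{i\in B}w_i$, and let $w_{-k}$ be $w$ without its $k$th entry.

The total-variation distance between the uniform laws on two simplices is

$$
D_{\rm TV}(\mathcal S,\mathcal S')=1-\frac{\operatorname{Vol}(\mathcal S\cap\mathcal S')}{\max\{\operatorname{Vol}\mathcal S,\operatorname{Vol}\mathcal S'\}}. \tag{1}
$$

Volume ratios are affine invariant, so we identify $\mathcal S_T$ with $\Delta_K$. All simplices then lie in the hyperplane $\mathbf 1^\top x=1$. Unless stated otherwise, $C$ and the constants in $\asymp$ and $\lesssim$ depend only on $d$ and $p$.

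**Assumption 2.1 (Lipschitz abundance field).** The abundances are values of a map $g:\Omega\to\Delta_K$ with finite

$$
\operatorname{Lip}_p(g):=\sup_{c\ne c'}\frac{\|g(c)-g(c')\|_p}{\|c-c'\|_2},\qquad 1\le p\le\infty .
$$

The case $p=\infty$ is Assumption 3.2 of [1]. The case $p=1$ measures how fast the composition changes in total variation.

**Definition 2.1 (Identification threshold).** Let

$$
\operatorname{vr}(g)=\inf\{\operatorname{Vol}(\mathcal S)/V_T:\ \mathcal S\text{ is a simplex containing }g(\Omega)\}.
$$

The field $g$ *identifies* $\mathcal S_T$ if $\mathcal S_T$ is the unique minimizer. The threshold $L_p^*(K,d)$ is the infimum of $\operatorname{Lip}_p(g)$ over all identifying fields.

**Definition 2.2 (Scattered set).** A set $\mathcal X\subseteq\Delta_K$ is *scattered* if every $w\in\mathbb R^n$ with $w^\top x\ge0$ on $\mathcal X$ satisfies

$$
\mathbf 1^\top w\ \ge\ \|w\|_2+\tfrac1{10}\min_k\|w_{-k}\|_2 . \tag{2}
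$$

A field is scattered if its range is.

This is the condition of [5, 6] with a margin that does not depend on $K$. It implies that $\operatorname{conv}\mathcal X$ contains the inscribed ball of $\Delta_K$, whose radius is $(nK)^{-1/2}$. To see this, apply (2) to $w=h\mathbf 1-v$, where $v\perp\mathbf 1$ is a unit vector and $h=\sup_{\mathcal X}v^\top x$.

## 3. Lipschitz Scenes: Thresholds and Rates

### 3.1. The identification threshold

Put $p_d=2d/(d+2)$ and $\ell_K=\log\log(K+15)$, and define

$$
\alpha=\begin{cases}1/d+1/p-1,& p\ge2,\\ 1/d-1/2,& p_d\le p\le2,\\ 1/p-1,& p\le p_d.\end{cases}
$$

**Theorem 3.1 (Threshold).** For all $K,d\ge1$ and $1\le p\le\infty$:

1. If $p>p_d$, then $L_p^*\asymp K^\alpha$.
2. If $p=p_d$, then $K^\alpha\lesssim L_p^*\lesssim K^\alpha\log^{1/p}(2K)$.
3. If $p<p_d$, then $K^\alpha/\ell_K\lesssim L_p^*\lesssim K^\alpha$.

The main cases are as follows.

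| Order of the threshold | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Componentwise, $p=\infty$ | $1$ | $K^{-1/2}$ | $K^{1/d-1}$ |
| Euclidean, $p=2$ | $\sqrt K$ | $1$ | $K^{1/d-1/2}$ |
| Total variation, $p=1$ | $\sqrt K$ | between $1$ and $\log K$ | between $1/\log\log K$ and $1$ |
| With pure pixels required, any $p$ | $K$ | $\sqrt K$ | $K^{1/d}$ |

The entry $d=p=1$ is perhaps the least expected. A line scan can determine $K+1$ prototypes although its composition is replaced only $O(\sqrt K)$ times in total.

The theorem concerns the existence of an identifying scene. A large Lipschitz constant alone guarantees nothing.

### 3.2. Collapse below the threshold

**Theorem 3.2 (Volume collapse).** There is a constant $C=C(d)$ such that every field $g$ satisfies the following.

(i) $\operatorname{vr}(g)\le\big(CK^{1/2-1/d}\operatorname{Lip}_2(g)\big)^K$.

(ii) If $\operatorname{Lip}_1(g)\le1/(C\ell_K)$, then $\operatorname{vr}(g)\le2^{-K}$.

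Part (i) encloses the scene in a thin box. Part (ii) replaces facets by sums over small groups of abundances, which in a slow scene cannot all be depleted at the same place.

**Remark 3.1 (Penalized estimators).** Consider any objective that adds a strictly increasing function of the volume to a nonnegative penalty vanishing on simplices that contain the data. Soft-ML [2], SISAL [3] and the surrogate risk of [1] have this form. On noiseless pixels, every minimizer $\widehat{\mathcal S}$ over all simplices has volume at most $\operatorname{vr}(g)V_T$. By (1),

$$
D_{\rm TV}(\widehat{\mathcal S},\mathcal S_T)\ge1-\operatorname{vr}(g),
$$

whatever the weights and the number of pixels.

### 3.3. Construction of scattered fields

**Random mosaic, for $p\ge2$.** Take a regular grid on $\Omega$, including its boundary, with $\lceil(C_0n)^{1/d}\rceil$ intervals per side. Here $C_0$ is a large absolute constant. At each node, draw an independent uniform $b\in\{0,1\}^n$ and set $g=b/\mathbf 1^\top b$, or $g=u$ if $b=0$. Interpolate multilinearly.

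For $d=1$ this scene has $\ell_1$ length of order $K$, as the path through the vertices does. Small $p$ therefore needs a different construction.

**Dyadic scene, for $p\le2$.** Bisect $\{0,\dots,K\}$ repeatedly, into parts whose sizes differ by at most one, until only singletons remain. Call the resulting sets *blocks*. A block $D$ lying $j$ levels below a block $B$ satisfies

$$
2^{-j-1}|B|\le|D|\le2^{1-j}|B|. \tag{3}
$$

Put $\nu=1/d+1/2-1/p$. Given a block $B$, let $J=\lceil\log_2|B|\rceil$. For $1\le j\le J$, define positive numbers by

$$
\omega_j\propto2^{\nu j/2},\qquad \sum_{j=1}^J\omega_j^2=10^{-4},\qquad \theta_j=\min\{1,\,2^{1-j/2}/\omega_j\}.
$$

The *star* of $B$ is the set

$$
\mathcal T(B)=\{u_B\}\cup\{(1-\theta_j)u_B+\theta_ju_D:\ D\text{ lies }j\ge1\text{ levels below }B\}.
$$

For a block $B$ at depth $j\ge1$ below the root, let $H(B)$ be the depth-one block disjoint from $B$, and put $\lambda_j=\min\{1,200\cdot2^{-3j/4}\}$. Define

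$$
\mathcal X=\mathcal T(\{0,\dots,K\})\ \cup\ \bigcup_{j\ge1}\ \bigcup_{B\text{ at depth }j}\big\{(1-\lambda_j)u_{H(B)}+\lambda_jx:\ x\in\mathcal T(B)\big\}. \tag{4}
$$

This set has $O(n\log n)$ points. The root star forces every $w$ in Definition 2.2 to lie close to a nonnegative vector. The other stars touch the facets and remove the remaining error.

**Theorem 3.3 (Slow scattered fields).**

(i) With probability at least $1-Ce^{-K/10}$, the random mosaic is scattered and has $\operatorname{Lip}_p(g)\le CK^\alpha$ for all $p\ge2$.

(ii) For $1\le p\le2$, the set (4) is scattered. It lies in the range of a field with $\operatorname{Lip}_p(g)\le CK^\alpha$, with an additional factor $\log^{1/p}(2K)$ when $p=p_d$. When $d=p=1$, no abundance in this field exceeds $CK^{-1/2}$.

In particular, some closed curve inside $\Delta_K$ has $\ell_1$ length $O(\sqrt K)$ and holds the inscribed ball in its convex hull. This order is optimal even for Euclidean length and for curves allowed to leave the simplex [9].

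### 3.4. Statistical guarantees

**Proposition 3.1 (Dimension-free gap).** Every simplex $\mathcal S$ that contains a scattered set satisfies

$$
D_{\rm TV}(\mathcal S,\mathcal S_T)\le20\log\frac{\operatorname{Vol}\mathcal S}{V_T}.
$$

In particular, scattered fields identify $\mathcal S_T$.

**Theorem 3.4 (Rate at a fixed noise level).** Let $c_1,\dots,c_N$ be the cell centers of a regular cubic grid on $\Omega$. Suppose that $X_j=M_Tg(c_j)+\varepsilon_j$, where the $\varepsilon_j$ are independent $N(0,\sigma^2I_K)$ vectors and $g$ is scattered with $\operatorname{Lip}_2(g)\le L$. Let $s_T$ be the smallest singular value of $M_T$ on $\mathbf 1^\perp$.

(i) Fix an integer $1\le r\le N^{1/d}$. Average the data over every cubic window of $r^d$ pixels, and let $\widehat{\mathcal S}$ be a minimum-volume simplex containing the averages. With probability at least $1-\zeta$,

$$
D_{\rm TV}(\widehat{\mathcal S},\mathcal S_T)\le61n^2\Big\{\frac{\sqrt d\,Lr}{N^{1/d}}+\frac{\sigma\big(\sqrt K+\sqrt{2\log(N/\zeta)}\big)}{s_T\,r^{d/2}}\Big\}. \tag{5}
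$$

(ii) Fix $K$, $\sigma>0$, $L\ge CK^{1/d-1/2}$ and a simplex $\mathcal S_0$. There is $\kappa>0$, independent of $N$, such that

$$
\liminf_{N\to\infty}\ \inf_{\widehat{\mathcal S}}\ \sup_{g,\mathcal S_T}\ \mathbb P\Big(D_{\rm TV}(\widehat{\mathcal S},\mathcal S_T)\ge\kappa(\log N/N)^{1/(d+2)}\Big)\ge\tfrac12 .
$$

The supremum runs over the fields above and the dilates of $\mathcal S_0$ about its centroid with ratio in $[1,2]$.

With $r\asymp(N^{2/d}\log N)^{1/(d+2)}$, the bound (5) has order $(\log N/N)^{1/(d+2)}$. This is therefore the minimax rate in $N$. For comparison, Proposition 3.1 of [1], which concerns uniform sampling, needs noise of order $\epsilon^2/K$ to reach accuracy $\epsilon$. We make no claim about the cost of computing $\widehat{\mathcal S}$, or about the optimality of the powers of $K$ in (5).

## 4. Conclusion

Smoothness makes an abundance field easier to approximate, but beyond a definite point it defeats the minimum-volume principle. In the model of [1] that point is $L\asymp K^{1/d-1}$. We have found the exponent for every $\ell_p$ norm, and the exact order when $p>p_d$. The logarithmic factors for $p\le p_d$ remain undetermined. In particular, we do not know whether $L_1^*(K,2)$ is bounded in $K$.

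---

# Supplementary material

## S1. Proofs

Theorem 3.1 depends on Theorems 3.2 and 3.3 and on Proposition 3.1, so it is proved after them.

### S1.1. Proof of Theorem 3.2(i)

We use Šidák's inequality [10]: centered jointly Gaussian variables satisfy $\mathbb P(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le t_i)$. Write $L=\operatorname{Lip}_2(g)$.

**Lemma S1 (A narrow direction).** Every subspace $F\subseteq\mathbb R^n$ of dimension $m\ge1$ contains a unit vector $v$ such that $v^\top g$ has oscillation at most $CLm^{-1/2-1/d}$.

*Proof.* Let $j_0$ be the largest integer with $2^{j_0d}\le(m+1)/2$. Let $\pi_jc$ be the center of the dyadic cube of side $2^{-j}$ containing $c$, the cubes being chosen nested. Consider the vectors $v\in F$ for which $v^\top g$ is constant on the centers of level $j_0$. They form a subspace of dimension $m'\ge(m+1)/2$. Let $Z$ be a standard Gaussian vector in this subspace.

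For each $i\ge1$ there are at most $m'2^{id}$ increments $y=g(\pi_{j_0+i}c)-g(\pi_{j_0+i-1}c)$. Each has norm at most $\sqrt dL2^{-j_0-i}$. By Šidák's inequality, the bounds

$$
|Z^\top y|\le A\sqrt{i}\,\sqrt dL2^{-j_0-i}
$$

hold simultaneously with probability at least $\prod_{i\ge1}(1-2e^{-A^2i/2})^{m'2^{id}}$. For large $A=A(d)$, this is at least $e^{-m'/4}$.

Chernoff's bound gives $\mathbb P(\|Z\|_2^2\le m'/4)\le(e^{3/4}/4)^{m'/2}<e^{-m'/4}$. Hence some $Z$ obeys all the increment bounds and has $\|Z\|_2>\sqrt{m'}/2$. Summing the increments shows that $Z^\top g$ has oscillation at most $CL2^{-j_0}\le CLm^{-1/d}$. Take $v=Z/\|Z\|_2$. ∎

Apply the lemma in $\mathbf 1^\perp$, and then repeatedly in the orthogonal complement of the vectors already chosen. This places $g(\Omega)$ in a rectangular box of volume at most $(CL)^K(K!)^{-1/2-1/d}$.

Since $[0,1]^K\subseteq\{y\ge0:\sum_iy_i\le K\}$, every box lies in a simplex of $K^K/K!$ times its volume. Dividing by $\operatorname{Vol}\Delta_K=\sqrt n/K!$ and using $K!\ge(K/e)^K$ proves (i). ∎

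### S1.2. Proof of Theorem 3.2(ii)

Let $A=A(d)\ge2$ be a large constant, chosen at the end of the proof. The constants $C$ below do not depend on it. Suppose that $\theta:=\sqrt d\operatorname{Lip}_1(g)\le1/(A^2\ell_K)$.

Choose $s$ of the form $2^r-1$ with $(A\ell_K)^2\le s\le3(A\ell_K)^2$. We may assume that $s\le n/4$. The finitely many other values of $K$ are covered by part (i), after the constant in the statement is enlarged.

Put $x^0=g(0)$. At least $n/2$ entries of $x^0$ are at most $2/n$. Choose a set $I$ of $m$ such indices, where $m\in[n/4,n/2]$ is a multiple of $s$. For $G\subseteq I$, define the largest depletion

$$
\tau_G=\sup_{c\in\Omega}\sum_{i\in G}\big(x_i^0-g_i(c)\big)_+ .
$$

**Lemma S2 (Groups with small depletion).** The set $I$ has a partition into groups of size $s$ for which $s\sum_G\tau_G\le C(\ell_K+\log s+s\theta)$.

*Proof.* For $i\in I$, let $h_i(c)=\frac n2(x^0_i-g_i(c))_+\in[0,1]$. Then $h(0)=0$, and

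$$
m^{-1}\|h(c)-h(c')\|_1\le2\theta\|c-c'\|_\infty,\qquad 2\theta\le1 .
$$

Let $G$ be a uniformly random $s$-subset of $I$. Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement [11, Theorem 4]. So a vector $y\in[0,1]^I$ with average at most $\epsilon$ has $\mathbb Ee^{\lambda y(G)}\le\exp(s\epsilon e^\lambda)$ for every $\lambda>0$. For any $M$ such vectors, Jensen's inequality gives

$$
\mathbb E\max_y y(G)\le(\log M+s\epsilon e^\lambda)/\lambda. \tag{S1}
$$

Use nested grids of mesh $\rho_j=s^{-2^j}$, $j\ge1$, with cell centers $\pi_jc$. Stop at the first $J$ with $\rho_J\le1/n$, so that $J\le C\ell_K$. We split $h(c)$ into three kinds of terms.

- For the vectors $h(\pi_1c)$, apply (S1) with $M=s^{2d}$, $\epsilon=2\theta$ and $\lambda=1$. They contribute at most $2d\log s+2es\theta$.
- For the vectors $|h(\pi_{j+1}c)-h(\pi_jc)|$, take $M=\rho_j^{-2d}$, $\epsilon=\rho_j$ and $\lambda=\frac12\log(1/\rho_j)\ge1$. Then $s\epsilon e^\lambda\le1$, so each $j$ contributes at most $4d+1$.
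- The remainder satisfies $\|h(c)-h(\pi_Jc)\|_1\le m\rho_J\le1$.

Thus $\mathbb E\tau_G\le(C/n)(\ell_K+\log s+s\theta)$. Sum this over the $m/s$ groups of a uniformly random partition. ∎

Let $W$ be the classical $0/1$ Hadamard matrix of order $s$. Its rows and columns are indexed by the nonzero vectors of $\mathbb F_2^r$, and its entries are $W_{ab}=a\cdot b\bmod2$. Counting gives $WW^\top=\frac{s+1}4(I_s+\mathbf 1\mathbf 1^\top)$, so $|\det W|\ge(\sqrt s/2)^s$.

For each group of the partition, define $s$ affine functions by

$$
y_G(x)=W(x-x^0)_G+\tau_G\mathbf 1 .
$$

They are nonnegative on $g(\Omega)$, because $W$ has entries in $\{0,1\}$. On $g(\Omega)$, the sum of all $m$ of them is at most

$$
s\theta+s\sum_G\tau_G\le T:=C\ell_K\log A .
$$

Fix $i_0\notin I$ and use $(x_i)_{i\ne i_0}$ as coordinates. Consider the $K$ functions $y_i/T$ for $i\in I$ and $x_i$ for $i\notin I\cup\{i_0\}$. On $g(\Omega)$ they are nonnegative and their sum is at most $2$. These inequalities define an enclosing simplex, so

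$$
\operatorname{vr}(g)\le\frac{2^KT^m}{|\det W|^{m/s}}\le2^K\Big(\frac{2T}{\sqrt s}\Big)^m\le2^K\Big(\frac{C\log A}A\Big)^m .
$$

Choose $A$ so that $C(\log A)/A\le2^{-8}$. Since $m\ge n/4$, we obtain $\operatorname{vr}(g)\le2^{-K}$. ∎

### S1.3. Proof of Theorem 3.3(i)

We use two published results.

- For a vector $\xi$ of independent uniform signs and any $w$, $\mathbb P(w^\top\xi\ge\|w\|_2)\ge1/20$ [12].
- For a class of VC dimension $v$, an i.i.d. sample of size at least $\max\{\frac4\epsilon\log_2\frac2\delta,\ \frac{8v}\epsilon\log_2\frac{13}\epsilon\}$ meets every member of probability greater than $\epsilon$, except with probability $\delta$ [13].

Suppose that $w$ violates (2). Sort its entries by decreasing absolute value. Let $x\ge y$ be the Euclidean norms of the entries in odd and in even positions. Then $\|w\|_2\le x+y/2$ and $y\ge\min_k\|w_{-k}\|_2/\sqrt2$. Hence $x+y>\mathbf 1^\top w$.

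Write $b=(\mathbf 1-\xi)/2$. Applying the first result to the two groups of entries gives

$$
\mathbb P(w^\top b<0)\ge\mathbb P(w^\top\xi\ge x+y)\ge1/400 .
$$

Open half-spaces through the origin have VC dimension $n$. Apply the second result with $\epsilon=1/500$ and $\delta=e^{-n}$. If $C_0$ is large, then except with probability $e^{-n}$ every violating $w$ has $w^\top b<0$ at some node. The mosaic is then scattered.

By Hoeffding's inequality, all nodes have $\mathbf 1^\top b\ge n/4$, except with probability $Cne^{-n/8}$. On that event every abundance lies in $[0,4/n]$. Neighboring nodes therefore differ by at most $4n^{1/p-1}$ in $\ell_p$. Their spacing is of order $n^{-1/d}$, which gives the Lipschitz bound. ∎

### S1.4. Proof of Theorem 3.3(ii)

**Lemma S3 (Rounding along the tree).** Suppose that $w^\top x\ge0$ on $\mathcal T(B)$. Then $w(B)\ge0$, and some probability vector $q$ on $B$ satisfies

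$$
\|w_B-w(B)q\|_2\le0.025\,w(B).
$$

In particular, $\|w_B\|_2\le1.025\,w(B)$.

*Proof.* The point $u_B$ gives $w(B)\ge0$. Put $\beta_j=2^{-j/2}\omega_j$. For a block $D$ lying $j$ levels below $B$, the corresponding point of the star and (3) give

$$
w(D)\ge-\frac{1-\theta_j}{\theta_j}\,\frac{|D|}{|B|}\,w(B)\ge-\beta_j\,w(B).
$$

If $w(B)=0$, all entries of $w_B$ are nonnegative, and hence zero. We may therefore assume that $w(B)=1$.

Define $q$ from the top down, starting from $q(B)=1$. Let $D$ have children $D_1,D_2$ at level $j$. Set $q(D_i)=t_iq(D)$, with weights chosen as follows.

- If some child, say $D_1$, has $w(D_1)<0$, take $t_1=0$ and $t_2=1$.
- Otherwise take $t_i=w(D_i)/w(D)$, or $t_i=1/2$ if $w(D)=0$.

Let $e=w_B-q$. In the first case, $e(D_1)=w(D_1)$ and $e(D_2)=e(D)-w(D_1)$. In the second case, $e(D_i)=t_ie(D)$. In both cases,

$$
|e(D_i)|\le t_i|e(D)|+\beta_j. \tag{S2}
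$$

Let $\mu_D$ be the law of the leaf reached by descending from $D$ with transition probabilities $t_i$. Let $P_j$ be the sum of $\mu_D$ over the blocks at level $j$. Since $e(B)=0$, iterating (S2) gives $|e|\le\sum_j\beta_jP_j$ entrywise.

The vector $P_j$ has entries in $[0,1]$ and total mass at most $2^j$. Hence $P_j^\top P_l\le2^{\min(j,l)}$, and

$$
\|e\|_2^2\le\sum_{j,l}\omega_j\omega_l\,2^{-|j-l|/2}\le\frac{1+2^{-1/2}}{1-2^{-1/2}}\sum_j\omega_j^2<0.025^2 .\qquad∎
$$

**The set $\mathcal X$ is scattered.** Suppose that $w^\top x\ge0$ on $\mathcal X$. We first show that, for every $k$,

$$
\|w_{-k}\|_2\le2(\mathbf 1^\top w-w_k). \tag{S3}
$$

Let $B_j$ be the sibling of the depth-$j$ block containing $k$. The sets $B_1,B_2,\dots$ partition the indices other than $k$. Since $\lambda_1=1$, Lemma S3 applies to $w$ on $B_1$. In particular, $w(B_1)\ge0$.

For $j\ge2$ we have $H(B_j)=B_1$. Put

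$$
\eta_j=\frac{1-\lambda_j}{\lambda_j}\,\frac{w(B_1)}{|B_1|}\ge0,
$$

so that $\eta_1=0$. By (4), $(w+\eta_j\mathbf 1)^\top x\ge0$ on $\mathcal T(B_j)$ for every $j\ge1$. Lemma S3 and the triangle inequality give

$$
w(B_j)\ge-\eta_j|B_j|,\qquad \|w_{B_j}\|_2\le1.025\,w(B_j)+2.025\,\eta_j|B_j| .
$$

By (3), $|B_j|/|B_1|\le8\cdot2^{-j}$. It follows that $\eta_j|B_j|\le2^{-j/4}w(B_1)/25$, and so $\Sigma:=\sum_j\eta_j|B_j|\le w(B_1)/4$.

Write $s=\mathbf 1^\top w-w_k=\sum_jw(B_j)$. Then $s\ge w(B_1)-\Sigma\ge3\Sigma$. Summing the norm bounds gives $\|w_{-k}\|_2\le1.025s+2.025\Sigma\le2s$, which is (S3).

Now apply Lemma S3 at the root. Unless $w=0$, we may normalize so that $\mathbf 1^\top w=1$. Then $\|w-q\|_2\le0.025$ for some $q\in\Delta_K$. Let $q_k$ be the largest entry of $q$.

If $q_k\le3/4$, then $\|w\|_2\le\sqrt{3/4}+0.025<0.9$, and (2) follows.

If $q_k>3/4$, then $w_k\ge0.725$ and $\|w_{-k}\|_2\le0.275$. Using (S3) in the last step,

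$$
\|w\|_2\le w_k+\frac{\|w_{-k}\|_2^2}{2w_k}\le w_k+0.2\|w_{-k}\|_2\le1-0.3\|w_{-k}\|_2 .
$$

So (2) holds in this case too.

**Placing $\mathcal X$ in a scene.** A *patch* of size $R\ge0$ and base $x$ is a map $[0,R]^d\to\Delta_K$ that is $1$-Lipschitz from $\ell_2$ to $\ell_p$ and equals $x$ on the boundary. A single point is a patch of size zero.

**Lemma S4 (Gluing).** Given finitely many patches of sizes $R_i$ and bases $x_i$, and a point $x\in\Delta_K$, there is a patch with base $x$ whose range contains all their ranges. Its size is at most

$$
8\Big(\sum_i(R_i+\|x_i-x\|_p)^d\Big)^{1/d}.
$$

*Proof.* Surround the $i$th cube by a collar of width $\|x_i-x\|_p$. On the collar, interpolate from $x_i$ to $x$, linearly in the sup-distance to the cube. Pad with the value $x$ until the side is a power of two, which at most doubles it. Discard cubes of side zero.

Place these cubes in decreasing order of size in dyadic positions. They fit in any cube whose side is a power of two and whose volume is at least their total volume. Fill the unused space with the value $x$. The resulting map is continuous and piecewise $1$-Lipschitz on a convex domain, so it is $1$-Lipschitz. ∎

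Let $|B|=m$. The star $\mathcal T(B)$ has at most $2^j$ points at level $j$. By (3), each is within $\ell_p$ distance

$$
2\theta_j|D|^{1/p-1}\le8m^{1/p-1}2^{j(1/2-1/p)}/\omega_j
$$

of $u_B$. Lemma S4 therefore puts the star in a patch with base $u_B$ and size at most

$$
Cm^{1/p-1}\Big(\sum_{j\le J}(2^{\nu j}/\omega_j)^d\Big)^{1/d}\le Cm^\alpha\Lambda. \tag{S4}
$$

Here $\Lambda=\log^{1/p}(2K)$ if $\nu=0$, and $\Lambda=1$ otherwise. To check the inequality, note that $\alpha=1/p-1+\max(\nu,0)$. For $\nu>0$, $\nu=0$ and $\nu<0$ respectively, the ratio $2^{\nu j}/\omega_j$ has order $2^{\nu(J+j)/2}$, $J^{1/2}$ and $2^{\nu j/2}$.

For $B$ at depth $j$, the scaled copy of $\mathcal T(B)$ in (4) lies in a patch of size at most $C\lambda_j|B|^\alpha\Lambda$. The base of that patch is within $2\lambda_j|B|^{1/p-1}\le2\lambda_j|B|^\alpha$ of $u_{H(B)}$. For each of the two depth-one blocks $H$, glue the copies with $H(B)=H$ around $u_H$. The resulting size is at most

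$$
Cn^\alpha\Lambda\Big(\sum_j2^{jd(1/d-3/4-\alpha)}\Big)^{1/d}\le Cn^\alpha\Lambda,
$$

because $\alpha\ge1/d-1/2$.

Finally, glue these two patches and the patch of the root star around $u$. Their bases are within $Cn^{1/p-1}$ of $u$, so the size is again at most $Cn^\alpha\Lambda$. Rescaling the domain to $\Omega$ gives the required field.

When $d=p=1$ we have $\omega_j\asymp2^{-(J-j)/4}$. The entries of points of $\mathcal T(B)$ are then at most $1/|B|+\theta_j/|D|\le C|B|^{-1/2}$. For $B$ at depth $j$ we also have $\lambda_j|B|^{-1/2}\le Cn^{-1/2}$. Gluing takes only convex combinations, so the bound on the abundances follows. ∎

### S1.5. Proof of Proposition 3.1

We refine the determinant argument of [6]. Write the barycentric coordinates of $\mathcal S$ as $w_k^\top x$, $k=0,\dots,K$. Then $\sum_kw_k=\mathbf 1$, each $w_k$ satisfies (2), and

$$
\ell:=\log(\operatorname{Vol}\mathcal S/V_T)=-\log|\det(w_0,\dots,w_K)| .
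$$

Put $m_k=\mathbf 1^\top w_k>0$ and $\delta_k=1-\|w_k\|_2/m_k\ge0$. Since $\sum_km_k=n$, Hadamard's inequality gives

$$
\ell\ge\sum_k(m_k-1-\log m_k)+\sum_k\delta_k\ge0 .
$$

The claim is trivial if $\ell\ge1/20$, so assume that $\ell<1/20$. Then $m_k\le2$ and $\sum_k\delta_k\le\ell$.

By (2), we can write $w_k/m_k=b_ke_{i(k)}+v_k$, where $v_k$ vanishes at $i(k)$ and $\|v_k\|_2\le10\delta_k$. Since $b_k^2=(1-\delta_k)^2-\|v_k\|_2^2$, we have $0.8\le|b_k|\le1$.

Every entry of $\sum_kw_k$ equals $1$, while every entry of $\sum_km_kv_k$ is at most $20\ell<1$. So each of the $n$ indices equals $i(k)$ for some $k$ with $b_k>0$. There are only $n$ values of $k$, and hence all the $b_k$ are positive.

A uniform point of $\Delta_K$ is proportional to a vector $E$ of independent standard exponential variables. The variable $v_k^\top E$ is independent of $E_{i(k)}$, and it has mean $1-b_k\ge0$ and variance $\|v_k\|_2^2$. Therefore

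$$
\mathbb P(w_k^\top E<0)\le\frac{\mathbb E(v_k^\top E)_-}{b_k}\le\frac{\|v_k\|_2}{2b_k}\le7\delta_k .
$$

Summing over $k$ gives $\operatorname{Vol}(\mathcal S\cap\mathcal S_T)\ge(1-7\ell)V_T$. By (1), $D_{\rm TV}(\mathcal S,\mathcal S_T)\le1-(1-7\ell)e^{-\ell}\le8\ell$. ∎

### S1.6. Proof of Theorem 3.1

An identifying field has $\operatorname{vr}(g)=1$. Theorem 3.2 then gives $\operatorname{Lip}_2(g)\gtrsim K^{1/d-1/2}$ and $\operatorname{Lip}_1(g)\gtrsim1/\ell_K$. The lower bounds follow from the norm comparisons

$$
\operatorname{Lip}_2(g)\le n^{(1/2-1/p)_+}\operatorname{Lip}_p(g),\qquad \operatorname{Lip}_1(g)\le n^{1-1/p}\operatorname{Lip}_p(g).
$$

The upper bounds follow from Theorem 3.3 and Proposition 3.1. For the finitely many $K$ at which Theorem 3.3(i) is vacuous, use the dyadic scene for $p=2$ and enlarge the constant. ∎

### S1.7. Proof of Theorem 3.4

**Upper bound.** Work in barycentric coordinates, with dilations taken about $u$. Let $\epsilon$ be the expression in braces in (5). We may assume that $n\epsilon\le1/2$.

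Each noiseless window average is within $\sqrt dLrN^{-1/d}$ of every value of $g$ in that window, and the windows cover $\Omega$. Gaussian concentration and a union bound over at most $N$ windows control the noise. So with probability at least $1-\zeta$, the convex hull $\widehat P$ of the averages is within Hausdorff distance $\epsilon$ of $P=\operatorname{conv}g(\Omega)$.

The set $P$ contains the ball of radius $1/n$ about $u$. Comparing support functions gives

$$
(1-n\epsilon)P\subseteq\widehat P\subseteq(1+n\epsilon)P .
$$

Hence $\mathcal S'=(1-n\epsilon)^{-1}\widehat{\mathcal S}$ contains $P$. By the minimality of $\widehat{\mathcal S}$,

$$
\log\frac{\operatorname{Vol}\mathcal S'}{V_T}\le K\log\frac{1+n\epsilon}{1-n\epsilon}\le3n^2\epsilon .
$$

Proposition 3.1 gives $D_{\rm TV}(\mathcal S',\mathcal S_T)\le60n^2\epsilon$. Since $\widehat{\mathcal S}\subseteq\mathcal S'$, we also have $D_{\rm TV}(\widehat{\mathcal S},\mathcal S')\le n^2\epsilon$. Adding the two bounds proves (5).

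**Lower bound.** We use the hidden-bump argument of sup-norm regression [14]. In this part, constants may depend on everything except $N$.

Let $x_1,\dots,x_m$ be the points of (4) for $p=2$. In Section S1.4, start from constant patches of small positive size instead of size zero. This gives a scattered field $g$ with $\operatorname{Lip}_2(g)\le L$ that equals $x_i$ on a cube $Q_i$. The null hypothesis is $(\mathcal S_0,g)$.

For small $\rho>0$, pack each $Q_i$ with $\asymp\rho^{-d}$ disjoint balls of radius $\rho/L$. Independently for each $i$, choose one ball uniformly at random, and let $\phi_i$ be the radial tent of height one on it. Set

$$
\tilde g=g+\rho\sum_i\phi_i\,(x_i-u).
$$

Relative to the simplex $(1+\rho)\mathcal S_0$, this scene has abundance field $u+(\tilde g-u)/(1+\rho)$. That field takes values in $\Delta_K$, is $L$-Lipschitz, and passes through every $x_i$. It is therefore admissible.

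Take $\rho=\kappa'(\log N/N)^{1/(d+2)}$. Each bump changes the vector of pixel means by at most $CN\rho^{d+2}$ in squared norm, and different balls give orthogonal changes. The $\chi^2$ divergence of the mixture of alternatives from the null therefore satisfies

$$
1+\chi^2\le\big(1+C\rho^d\exp(CN\rho^{d+2})\big)^m .
$$

For small $\kappa'$ the right side tends to $1$. The two error probabilities of any test then sum to at least $1-o(1)$.

The two simplices are at distance $1-(1+\rho)^{-K}\ge\rho/2$. Applying the testing bound to the rule that selects the simplex nearer to $\widehat{\mathcal S}$ proves (ii) with $\kappa=\kappa'/4$. ∎
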